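# Approximating Matrix-based Rényi's Entropy from Few Kernel Evaluations: Optimal Exponents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dong, Gong, Yu and Li approximate the matrix-based Rényi's entropy of $n$ samples to relative error $\epsilon$ by matrix-vector products, which require all $n^2$ kernel entries. We show that for every fixed order $\alpha\ge1$ and every fixed $\epsilon$, a polynomially small fraction of the entries suffices, with no assumption on rank, condition number or entropy. We also determine the optimal exponent for every $\alpha\le2$ and every integer $\alpha$. With $\rho=(1-\epsilon)/(1+\epsilon)$, the number of entries needed for $1\le\alpha<2$ is $n^{\max\{1,\,2-2\alpha(1-\rho)/(2-\alpha)\}+o(1)}$, while for $\alpha<1$ it is $n^{2-o(1)}$. For non-integer $\alpha>2$ our bounds match unless $\epsilon$ is small, and their savings in the exponent always agree within a factor of two. All lower bounds hold against adaptive algorithms with exact arithmetic.

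## I. Introduction

The matrix-based Rényi's entropy [2] measures the information in a data set through the eigenvalues of its kernel matrix. Its exponential is also used as a diversity measure, the Vendi score [3]. A direct computation evaluates the kernel on all pairs of samples and then diagonalizes the result.

Dong et al. [1] avoid the diagonalization. They combine Hutch++ [4] with polynomial expansions and reach relative error $\epsilon$ in time $O(n^2sm)$, where $s=O(1/\epsilon)$ and, for non-integer orders, the degree $m$ grows with the condition number or with $n$. They also show that $s$ and $m$ are each nearly optimal. Lanczos iteration [5] and deflation [6] can reduce the number of products, but for a general kernel even one product reads the whole matrix.

Existing methods that read less give other guarantees. The block low-rank method of [5] depends on the structure of the matrix. Random submatrices give a truncated Vendi score [7] or additive eigenvalue estimates [8], and random entries give integer Schatten norms of incoherent low-rank matrices [9]. Lower bounds for non-adaptive estimation of related spectral sums appear in [10]. For discrete distributions, relative-error estimation of Shannon's entropy was studied in [11], and the gap between integer and non-integer orders in [12].

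We keep the error criterion of [1] and count kernel evaluations. Put
$$\rho=\frac{1-\epsilon}{1+\epsilon},\qquad \gamma=(\alpha-1)(1-\rho),\qquad k=\lfloor\alpha\rfloor,\qquad\theta=\alpha-k,$$
and define
$$\beta=\begin{cases}2,&0<\alpha<1,\\[2pt] \max\Big\{1,\ 2-\dfrac{2\alpha(1-\rho)}{2-\alpha}\Big\},&1\le\alpha<2,\\[8pt] \max\Big\{1,\ 2\rho\big(1-\tfrac1\alpha\big),\ 2-\dfrac{4\gamma}{\theta(1-\theta)}\Big\},&\alpha\ge2,\end{cases}\tag{1}$$
where the last term is omitted if $\theta=0$. The contributions are these.

- We give algorithms that read $n^{2-\Omega(1)}$ entries for every $\alpha\ge1$. They read $n^{\beta+o(1)}$ entries if $\alpha\le2$ or $k\gamma\ge\theta$. This covers all integer orders, and all orders when $\epsilon\ge1/7$.
- We prove that every algorithm needs $n^{\beta-o(1)}$ entries, for all $\alpha>0$ and $0<\epsilon<1$.
- In the remaining range, non-integer $\alpha>2$ with $k\gamma<\theta$, we do not determine the exponent. We prove that it lies between $\beta$ and $1+\beta/2$.

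## II. Preliminaries

**Definition II.1** ([2]). A normalized kernel matrix is $A=K/n$, where $K\in\mathbb R^{n\times n}$ is positive semi-definite (PSD) with unit diagonal. With eigenvalues $\lambda_1\ge\dots\ge\lambda_n$, its entropies are
$$S_\alpha(A)=\frac{\log\operatorname{tr}A^\alpha}{1-\alpha},\qquad S_1(A)=-\sum_i\lambda_i\log\lambda_i .$$

The entropy is non-increasing in $\alpha$ and lies in $[-\log\lambda_1,\log n]$. We do not require the kernel to be infinitely divisible.

**Definition II.2.** An *$\epsilon$-estimate* is a number $\tilde S$ with $|\tilde S-S_\alpha(A)|\le\epsilon S_\alpha(A)$. Let $\mathcal Q_{\alpha,\epsilon}(n)$ be the least number of adaptively chosen entries from which a randomized algorithm obtains an $\epsilon$-estimate with probability at least $2/3$, for every normalized kernel matrix.

A median of $O(\log(1/\delta))$ runs gives confidence $1-\delta$. Only entries are counted, and arithmetic is exact.

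Throughout, $\alpha$ and $\epsilon$ are fixed and the dimension is large. Constants may depend on all fixed parameters, $\tilde O$ hides powers of the logarithm of the dimension, and "whp" means with probability $1-o(1)$. We write $\|\cdot\|_p$ for Schatten norms, $\|\cdot\|$ for the operator norm, and $\langle X,Y\rangle=\operatorname{tr}X^\top Y$.

Choose unit vectors $x_i\in\mathbb R^n$ with $K_{ij}=x_i^\top x_j$. The matrix $C=\frac1n\sum_i x_ix_i^\top$ has the same spectrum as $A$. Let $C_m$ be the average of $xx^\top$ over $m$ independent samples. Its spectrum can be computed from the $m^2$ inner products of the samples.

## III. Approximation Algorithms

For $\alpha>1$, estimation reduces to deciding whether a spectrum is nearly flat. A *$c$-test* receives an $N\times N$ PSD matrix $K$ with unit diagonal. With probability at least $2/3$, it must accept if $\operatorname{tr}K^\alpha\le N^{1+c}$ and reject if $\operatorname{tr}K^\alpha\ge N^{1+\gamma-c}$.

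**Proposition III.1.** *Let $\alpha>1$ and $b\ge1$. If for some $c>0$ there is a $c$-test reading $O(N^b)$ entries, then $\mathcal Q_{\alpha,\epsilon}(n)=O(n^b)$.*

### A. Integer Order Approach

For integer $\alpha$, products of entries along cycles of length $\alpha$ are unbiased for $\operatorname{tr}A^\alpha$.

**Theorem III.2.** *For integer $\alpha\ge2$, $\mathcal Q_{\alpha,\epsilon}(n)=O(n+n^{2\rho(1-1/\alpha)})$.*

*Remark.* Cycle estimators are standard [9], [13], and the sample size used here parallels the one for discrete distributions [12], [14]. The variance bound behind this theorem is needed again in Section III-D.

### B. Truncation Approach

For $\alpha=1$, a random submatrix determines the eigenvalues above roughly $n^{-\rho}$, and the remaining mass is charged at a fixed rate. This truncation follows [11] and [7]. When the entropy is close to zero, we first remove an approximate top eigenvector and sample the residual vectors by squared length.

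**Theorem III.3.** *For every $\zeta>0$, $\mathcal Q_{1,\epsilon}(n)=\tilde O(n)+O(n^{2\rho+\zeta})$.*

### C. Sampling and Peeling Approach

For $1<\alpha<2$ we combine two statistics. A random block detects an eigenspace that is spread over many small entries. An adaptive peeling of the graph of large entries detects an eigenspace that has few entries per row.

> **Algorithm 1** (test for $1<\alpha<2$)
>
> **Input:** $K\in\mathbb R^{N\times N}$, a number $h>1$, an integer $L$.
>
> 1. Draw sets $I,J$, including each index in each set independently with probability $1/h$. Compute $Z=h^\alpha\|K_{IJ}\|_\alpha^\alpha$.
> 2. For $\ell=1,\dots,L$, draw an independent set $R_\ell$ at rate $p_\ell=N^{\ell/L-1}$.
> 3. For each power of two $\sigma\in(\frac1{2N},1]$, call $i,j$ neighbors if $|K_{ij}|\ge\sigma$, allowing $i=j$. Let $V_0=[N]$, and let $V_\ell$ consist of the vertices of $V_{\ell-1}$ with no neighbor in $R_\ell\cap V_{\ell-1}$. Put $n_{\sigma,\ell}=|V_{\ell-1}\setminus V_\ell|$. Membership in these sets is evaluated only on demand.
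> 4. Estimate $n_{\sigma,\ell}+Np_\ell$ within a factor of two by sampling $O(\log N/p_\ell)$ vertices. Call the result $\hat n_{\sigma,\ell}$.
>
> **Return:** $Z+\max_{\sigma,\ell}\sigma^\alpha\hat n_{\sigma,\ell}\,p_\ell^{1-\alpha}$, to be compared with a threshold.

**Theorem III.4.** *For $1<\alpha<2$ and every $\zeta>0$, $\mathcal Q_{\alpha,\epsilon}(n)=O(n^{\beta+\zeta})$.*

*Remark.* The peeling is adapted from algorithms for vertex cover and matching size [15], [16]. The norm of a sampled block is bounded as in [17]. For $\epsilon=0.1$, the exponent falls from $18/11$ at $\alpha=1$ to $1$ at $\alpha=22/15$.

### D. Clipped Moment Approach

For non-integer $\alpha>2$, we clip the large eigenvalues using a regularized Nyström residual [18], and then interpolate between two integer moments.

> **Algorithm 2** (test for non-integer $\alpha>2$)
>
> **Input:** $K\in\mathbb R^{N\times N}$, a number $1<h<N$.
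>
> 1. Sample a list $R$ of $m=\Theta(N\log N/h)$ indices. Let $\hat\mu_i$ be the eigenvalues of $\frac NmK_{RR}$.
> 2. Define $K'=K-K_{\cdot R}(K_{RR}+\frac{hm}NI)^{-1}K_{R\cdot}$, evaluated on demand.
> 3. For $j=k,k+1$, use cycles to obtain a constant-factor estimate $U_j$ of $\operatorname{tr}K'^{\,j}+h^j$.
>
> **Return:** $\sum_{\hat\mu_i>h}\hat\mu_i^\alpha+U_k^{1-\theta}U_{k+1}^\theta$, to be compared with a threshold.

**Theorem III.5.** *For non-integer $\alpha>2$ and every $\zeta>0$, $\mathcal Q_{\alpha,\epsilon}(n)=O(n^{\bar\beta+\zeta})$, where*
$$\bar\beta=\max\Big\{1,\ 2\rho\big(1-\tfrac1\alpha\big),\ 2-\frac{2\gamma}{\theta(1-\theta)},\ 2-\frac{2(\gamma+\theta)}{(k+1)\theta}\Big\}.$$
*Always $\bar\beta\le1+\beta/2<2$, and $\bar\beta=\beta$ if $k\gamma\ge\theta$.*

## IV. Lower Bounds

Two of the terms in (1) come from searching for a hidden block. The second construction below is used in [19] for low-rank approximation.

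**Theorem IV.1.** *For all $\alpha>0$, $\mathcal Q_{\alpha,\epsilon}(n)=\Omega(n)$. For $\alpha>1$, also $\mathcal Q_{\alpha,\epsilon}(n)=\Omega(n^{2\rho(1-1/\alpha)})$.*

The other terms require dense matrices whose spectra have many moments in common.

**Theorem IV.2.** *For all $\alpha>0$, $0<\epsilon<1$ and $\zeta>0$, $\mathcal Q_{\alpha,\epsilon}(n)=\Omega(n^{\beta-\zeta})$.*

*Remark.* Poissonization and moment matching are familiar from distribution testing [20]. The difficulty here is adaptivity. We handle it with Lemma A.5, a version of the Fourier growth bounds for decision trees [21], [22] that applies to an arbitrary family of monomials. The matrices in Theorem IV.1 are infinitely divisible, while those added for Theorem IV.2 are general PSD matrices.

**Corollary IV.3.** *If $\alpha\le2$ or $k\gamma\ge\theta$, then $\mathcal Q_{\alpha,\epsilon}(n)=n^{\beta+o(1)}$. For integer $\alpha\ge2$ it is $\Theta(n^\beta)$.*

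For $\alpha>2$ and $\epsilon\ge1/7$, we have $k\gamma\ge(1+\theta)/2\ge\theta$, so the corollary applies.

## V. Conclusion

Relative-error approximation of matrix-based Rényi's entropy admits a polynomial saving in kernel evaluations exactly when $\alpha\ge1$. Formula (1) gives the optimal exponent, except possibly for non-integer $\alpha>2$ at small $\epsilon$. That case remains open, and we make no claim that our arithmetic cost is optimal.

## Appendix: Proof of Main Results

### A. Properties of Sampled Matrices

**Lemma A.1** (matrix Chernoff bound [23]). *Let $X_i$ be independent $n\times n$ PSD matrices with $\|X_i\|\le R$, let $X=\sum X_i$, and let $\mu_{\min},\mu_{\max}$ be the extreme eigenvalues of $\mathbb EX$. Then*
$$\Pr[\lambda_{\max}(X)\ge(1+\xi)\mu_{\max}]\le n\Big(\frac{e^\xi}{(1+\xi)^{1+\xi}}\Big)^{\mu_{\max}/R}\quad(\xi\ge0),$$
$$\Pr[\lambda_{\min}(X)\le(1-\xi)\mu_{\min}]\le ne^{-\xi^2\mu_{\min}/(2R)}\quad(0\le\xi\le1).$$
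*In particular, $\|X\|=O(\mu_{\max}+R\log n)$ whp.*

**Lemma A.2.** *Let $x$ be any random unit vector in $\mathbb R^n$, let $C=\mathbb Exx^\top$, $0<\xi\le1/4$ and $0<\tau\le1$. If $m$ is at least a large constant times $\xi^{-2}\tau^{-1}\log n$, then whp*
$$(1-\xi)(C+\tau I)\preceq C_m+\tau I\preceq(1+\xi)(C+\tau I).$$
*Consequently $|\lambda_i(C_m)-\lambda_i(C)|\le\xi(\lambda_i(C)+\tau)$, and for $\alpha>1$,*
$$\operatorname{tr}C_m^\alpha=(1+O(\xi))\operatorname{tr}C^\alpha+O(\tau^{\alpha-1}).\tag2$$

*Proof.* Apply Lemma A.1 to copies of $(C+\tau I)^{-1/2}(xx^\top+\tau I)(C+\tau I)^{-1/2}$, which have mean $I$ and norm at most $2/\tau$. For (2), eigenvalues of $C$ above $\tau$ have relative error at most $2\xi$. The others are at most $2\tau$ in both matrices, and sum to at most $1$. ∎

**Lemma A.3.** *Let $w=1-\lambda_1$ and $q=1-\operatorname{tr}A^2$. Then $w\le q\le2w$, and $O(n)$ entries give $q$ to any fixed relative error with probability $0.99$. For $\alpha>1$, they give either an $\epsilon$-estimate or the guarantee $S_\alpha(A)=\Omega(1)$.*

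*Proof.* The inequalities follow from $\lambda_1^2\le\operatorname{tr}A^2\le\lambda_1$. We estimate $q$ as an average distance, as in [24]. Put $X_i=x_ix_i^\top$. For independent uniform $i,j$, the variable $Y=1-K_{ij}^2=\frac12\|X_i-X_j\|_2^2$ has mean $q=\frac1n\sum_i\|X_i-C\|_2^2$. For $i\ne j$,
$$Y\le\|X_i-C\|_2^2+\|X_j-C\|_2^2\le nq.$$
Thus $\mathbb EY^2\le nq^2$, and Chebyshev's inequality applies.

As $w\to0$, we have $q=2w+O(w^2)$ and $S_\alpha=\frac{\alpha w}{\alpha-1}+O(w^{\min\{\alpha,2\}})$. If the estimate $\hat q$ is below a small constant, return $\alpha\hat q/(2\alpha-2)$. Otherwise $S_\alpha\ge w=\Omega(1)$. ∎

**Lemma A.4.** *Let $x$ be uniform on $N$ vectors of norm at most $1$, and let $C=\mathbb Exx^\top$. Fix an integer $j\ge2$ and $\xi>0$. For $0<\nu_0\le1$, $O(\nu_0^{-2})$ inner products among $O(1/\nu_0)$ samples give a number $X$ with*
$$|X-\operatorname{tr}C^j|\le\xi\max\{\operatorname{tr}C^j,\nu_0^j\}$$
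*with probability $0.99$.*

*Proof.* Let $X=\operatorname{tr}(C_m^{(1)}\cdots C_m^{(j)})$, built from $j$ independent samples. It is an average of cyclic products of inner products, and has mean $\operatorname{tr}C^j$. By the Hoeffding decomposition,
$$\operatorname{Var}X\le\sum_{\emptyset\ne U\subseteq[j]}m^{-|U|}v_U,$$
where $v_U$ is the second moment of the conditional expectation of one cyclic product given the vectors at positions $U$.

Let $G$ be the Gram matrix of all $N$ vectors divided by $N$, and let $\nu=\|C\|_j$. If the cyclic gaps of $U$ are $g_1,\dots,g_u$, then
$$v_U=\operatorname{tr}(W_{g_1}\cdots W_{g_u}),\qquad W_g=(NG^g)\circ G^g .$$
The PSD matrix $NG^g$ has diagonal entries $x_i^\top C^{g-1}x_i\le\nu^{g-1}$. Hadamard multiplication by a PSD matrix increases a Schatten norm by at most a factor of its largest diagonal entry (Schur's inequality, with duality and interpolation). Hence $\|W_g\|_{j/g}\le\nu^{2g-1}$, and Hölder's inequality gives $v_U\le\nu^{2j-u}$. Therefore
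$$\operatorname{Var}X\le\sum_{u=1}^j\binom ju\nu^{2j-u}m^{-u}.$$
Take $m$ to be a large constant times $1/\nu_0$. ∎

### B. Proof of Proposition III.1

Write $S=S_\alpha(A)$. By Lemma A.3 we may assume $S=\Omega(1)$. Apply (2) with $\tau=n^{-1/3}$ and $\xi=1/\log n$, at a cost of $o(n)$ entries. If $\operatorname{tr}C_m^\alpha\ge n^{-(\alpha-1)/4}$, we obtain $S$ with additive error $o(1)$ and stop. Otherwise $S\ge\frac15\log n$.

Put $\rho'=\rho+c/(2\alpha-2)$ and $r=\sqrt{\rho/\rho'}<1$. For $i=0,1,\dots$, up to the first $i$ with $r^i\le1/5$, run the test on the Gram matrix $G$ of $N=\lfloor n^{r^i}\rfloor$ samples. There are $O(1)$ tests, so $O(1)$ repetitions make them all correct with probability $0.9$. By (2),
$$\operatorname{tr}G^\alpha=(1+o(1))N^\alpha e^{-(\alpha-1)S}\pm\tilde O(N).$$
So the test accepts if $S\ge\log N$ and rejects if $S\le\rho'\log N$. The last test accepts, and the first accepting index $i$ satisfies
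$$(\rho'-o(1))r^i\log n\le S\le r^{i-1}\log n.$$
Since $r\rho'>\rho$, the number $(1-\epsilon)r^{i-1}\log n$ is an $\epsilon$-estimate. ∎

### C. Proof of Theorem III.2

By Lemma A.3, assume $S_\alpha=\Omega(1)$. Apply Lemma A.4 with $j=\alpha$, $\nu_0=n^{-\rho(1-1/\alpha)}$ and a small constant $\xi\le1/4$.

If $X\le\nu_0^\alpha/2$, then $\operatorname{tr}A^\alpha\le\nu_0^\alpha$. Hence $S_\alpha\in[\rho\log n,\log n]$, and we return $(1-\epsilon)\log n$. Otherwise $\operatorname{tr}A^\alpha\ge\nu_0^\alpha/4$, so $X$ has relative error at most $4\xi$. Then $\log X/(1-\alpha)$ has additive error $O(\xi)$, which suffices. ∎

### D. Proof of Theorem III.3

**Truncation.** Fix $b\in(\rho,1)$ close to $\rho$, and $c>0$ with $\rho':=b/(1+c)>\rho$. Put $\tau=n^{-b}$ and
$$H(C)=\sum_i\lambda_i\log\frac1{\max\{\lambda_i,\tau\}}=\log\frac1\tau-\sum_i\lambda_i\log_+\frac{\lambda_i}\tau .$$
Write $S=S_1(C)$. Every eigenvalue above $n^{-1-c}$ contributes to $H$ at least $\rho'$ times its contribution to $S$. The others contribute $O(n^{-c}\log n)$ to $S$ in total.

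Use Lemma A.2 with $\xi=\log^{-3}n$. The function $\lambda\log_+(\lambda/\tau)$ is $O(\log n)$-Lipschitz on $[0,1]$. If $\lambda_i<\tau/2$, it vanishes at both $\lambda_i(C)$ and $\lambda_i(C_m)$. Otherwise these two eigenvalues differ by at most $3\xi\lambda_i$. So $\tilde O(n^{2b})$ entries give
$$\rho'S-O(\log^{-2}n)\le H(C_m)\le S+O(\log^{-2}n).\tag3$$

Any number in $[(\rho'-o(1))S,(1+o(1))S]$ becomes an $\epsilon$-estimate after multiplication by $(1-\epsilon)/\sqrt{\rho\rho'}$. Estimate $q$ by Lemma A.3. If $\hat q\ge1/\log n$, then $S=\Omega(1/\log n)$ and (3) suffices. If $\hat q=0$, return $0$. It remains to treat $0<w=O(1/\log n)$.

**Deflation.** Let $v$ be the top unit eigenvector of $C$, and let $\Pi=I-vv^\top$. Let $u=av+z$, with $z\perp v$, be the top unit eigenvector of $C_m$ for $m=\lceil\log^3n\rceil$. We have
$$\mathbb E\operatorname{tr}(\Pi C_m\Pi)=w,\qquad\mathbb E\|\Pi C_mv\|^2\le w/m,$$
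the latter because $\Pi Cv=0$. So whp $\lambda_1(C_m)\ge3/4$ and $\|\Pi C_m\Pi\|\le1/4$. The identity $(\lambda_1(C_m)I-\Pi C_m\Pi)z=a\Pi C_mv$ then gives, whp,
$$\|z\|^2\le4\|\Pi C_mv\|^2\le\delta:=w/\log^2n.$$

Let $B$ be the compression of $C$ to $u^\perp$, with eigenvalues $\mu_1\ge\dots\ge\mu_{n-1}$ and trace $w'$. Then $w\le w'\le w+\delta$, and $\mu_i\ge\lambda_{i+1}$ by interlacing. The function $f(t)=-t\log t$ is concave, subadditive, and increasing on $[0,1/e]$. Hence
$$0\le\sum_if(\mu_i)-\sum_{i\ge2}f(\lambda_i)\le\delta\log(n/\delta)=o\big(w\log(1/w)\big).$$
Also $f(\lambda_1)\le w$ and $S\ge w\log(1/w)$. Therefore
$$S=(1+o(1))\,w'\big[\log(1/w')+S_1(B/w')\big].\tag4$$

All the numbers $u^\top x_i$ can be computed from $nm$ entries. They give $w'$ and the lengths of the residuals $z_i=x_i-(u^\top x_i)u$. Each $z_i^\top z_j$ then costs one entry. Sampling $z_i/\|z_i\|$ with probability proportional to $\|z_i\|^2$ gives second moment matrix $B/w'$. Apply (3) to this distribution and substitute in (4). The additive error is negligible beside $\log(1/w')$. ∎

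### E. Proof of Theorem III.4

Take $h=N^y$ with $0<y<1-\beta/2$, and $y$ close to the upper end. In particular $y<1/2$. Put $p=1/h$ and $c=1/L$, with $L$ a large constant. In this proof $\lesssim$ hides factors $N^{O(c)}$, where the constant in the exponent depends only on $\alpha$. Put
$$\Phi=\max_{\sigma,\ell}\sigma^\alpha n_{\sigma,\ell}\,p_\ell^{1-\alpha}.$$
Whp the output lies between $Z+\Phi/2$ and $Z+2\Phi+2N$. We use Hölder's inequality in the form
$$|\langle X,Y\rangle|\le\|X\|_\alpha\|Y\|_2^{2-2/\alpha}\|Y\|^{2/\alpha-1}.\tag5$$

**Cost.** The set $R_\ell$ is independent of $V_0,\dots,V_{\ell-1}$. So whp $|R_\ell|=O(Np_\ell)$ for all $\ell$, and every $v\in V_j$ with $j\ge1$ has

- $O(\log N/p_j)$ neighbors in $V_{j-1}$, and
- $O(p_\ell\log N/p_j)$ neighbors in $R_\ell\cap V_{j-1}$, for each $\ell>j$.

In particular, the graph induced on $V_{\ell-1}$ has maximum degree $\lesssim1/p_\ell$. This is trivially true for $\ell=1$ as well. Moreover $V_L=\emptyset$, since $R_L=[N]$ and each vertex is its own neighbor.

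Let $T_\ell$ be the worst-case cost of deciding whether a vertex of $V_{\ell-1}$ belongs to $V_\ell$. We read its entries in $R_\ell$. For each neighbor found, we test membership in $V_1,\dots,V_{\ell-1}$ in order, stopping at the first failure. Thus
$$T_\ell\le|R_\ell|+\sum_{j<\ell}O(p_\ell\log N/p_j)\,T_j,$$
and $T_\ell=\tilde O(Np_\ell)$ by induction. Step 4 therefore costs $\tilde O(N)$, and Step 1 costs $O(N^{2-2y})$. We abort if these budgets are exceeded.

**The output is $\lesssim N+\operatorname{tr}K^\alpha$.** Let $D_I,D_J$ be the coordinate projections. Since $Y\mapsto\operatorname{tr}Y^{\alpha/2}$ is concave on PSD matrices,
$$\mathbb E\operatorname{tr}(D_IKD_JKD_I)^{\alpha/2}\le p^{\alpha/2}\,\mathbb E\operatorname{tr}(KD_IK)^{\alpha/2}\le p^\alpha\operatorname{tr}K^\alpha .$$
So $\mathbb EZ\le\operatorname{tr}K^\alpha$.

Next fix $\sigma,\ell$, and let $e$ be the number of ordered pairs of neighbors in $V_{\ell-1}$. Let $Y$ equal $\operatorname{sign}K_{ij}$ on these pairs and zero elsewhere. Then $\langle K,Y\rangle\ge\sigma e$, $\|Y\|_2^2=e$ and $\|Y\|\lesssim1/p_\ell$. By (5), $\sigma^\alpha e\,p_\ell^{2-\alpha}\lesssim\operatorname{tr}K^\alpha$. Given $V_{\ell-1}$, the mean of $n_{\sigma,\ell}$ is at most $p_\ell e$. Markov's inequality now gives $Z+\Phi\lesssim\operatorname{tr}K^\alpha$ whp.

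**The output is large if $\operatorname{tr}K^\alpha\ge N^{1+\gamma-c}$.** Eigenvalues below $1$ contribute at most $N$. So for some $\lambda\ge1$, the number $d$ of eigenvalues of $K$ in $[\lambda,2\lambda)$ satisfies
$$d\lambda^\alpha\ge N^{1+\gamma-2c}\ge N.$$
Since $d\lambda\le N$, we have $\lambda\gtrsim N^{1-\rho}$.

Let $P$ be the corresponding spectral projection. From $\lambda P\preceq KP\preceq K$ we get
$$\sum_jP_{ij}^2=P_{ii}\le1/\lambda,\qquad0\le(KP)_{ii}\le1.$$
Write $P=P'+P''$, where $P'$ keeps the entries of modulus above $(\lambda h)^{-1/2}$. Row $i$ of $P'$ has at most $h$ nonzero entries, so its $\ell_1$ norm is at most $\sqrt{hP_{ii}}$. Put $u=1+\sqrt{h/\lambda}$, so that $\|P''\|\le u$. We claim that whp
$$d\lambda\lesssim(Z+\Phi)^{1/\alpha}d^{1-1/\alpha}u^{2/\alpha-1}.\tag6$$
Since $\langle K,P\rangle\ge d\lambda$, there are two cases.

*Case 1: $\langle K,P'\rangle\ge d\lambda/2$.* Entries with $|K_{ij}|<1/N$ contribute at most $\sqrt d=o(d\lambda)$. So for some $\sigma$, the sum of $|P'_{ij}|$ over pairs of neighbors is $\gtrsim d\lambda/\sigma$.

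Charge each pair to an endpoint that is removed first. For some $\ell$, the same lower bound then holds for the pairs with $i\in V_{\ell-1}\setminus V_\ell$ and $j\in V_{\ell-1}$. There are $\lesssim n_{\sigma,\ell}/p_\ell$ such pairs, lying in $n_{\sigma,\ell}$ rows. Cauchy–Schwarz and the row bound give
$$d\lambda/\sigma\lesssim\min\Big\{\sqrt{d\,n_{\sigma,\ell}/p_\ell},\ n_{\sigma,\ell}\,u\Big\}.$$
The geometric mean of these two bounds, with weights $2-2/\alpha$ and $2/\alpha-1$, yields (6).

*Case 2: $\langle K,P''\rangle\ge d\lambda/2$.* The variable $X=\langle K_{IJ},P''_{IJ}\rangle$ has mean at least $p^2d\lambda/2$. Put $w_{ij}=K_{ij}P''_{ij}$ and $r_i=\sum_jw_{ij}$. Then $\sum w_{ij}^2\le d$. Also $|r_i|\le(KP)_{ii}+\sqrt{hP_{ii}}$, so $\sum r_i^2\le4d\lambda+2hd$. Hence
$$\operatorname{Var}X\le p^2\sum w_{ij}^2+2p^3\sum r_i^2=O(p^2d+p^3d\lambda).$$
Since $(d\lambda)^2\ge d\lambda^2\ge N$ and $h=o(\sqrt N)$, this is $o((\mathbb EX)^2)$. So $X\ge p^2d\lambda/4$ whp.

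The columns of $P''$ have squared norm at most $1/\lambda\le pu^2$, so Lemma A.1 gives $\|P''_{\cdot J}\|^2\lesssim pu^2$. The squared entries of $P''$ are at most $p/\lambda$. By the scalar Chernoff bound, all rows of $P''_{\cdot J}$ therefore have squared norm $\lesssim p/\lambda\le p^2u^2$. A second use of Lemma A.1 gives $\|P''_{IJ}\|\lesssim pu$. Markov's inequality gives $\|P''_{IJ}\|_2\lesssim p\sqrt d$. Now (5) reads
$$p^2d\lambda\lesssim pZ^{1/\alpha}(p\sqrt d)^{2-2/\alpha}(pu)^{2/\alpha-1},$$
which proves (6).

By (6), $Z+\Phi\gtrsim d\lambda^\alpha u^{\alpha-2}\gtrsim N^{1+\Delta}$, where
$$\Delta=\gamma-(1-\alpha/2)\max\{0,\,y-(1-\rho)\}.$$
We have $\Delta>0$ because $y<\alpha(1-\rho)/(2-\alpha)$. For small $c$, comparing the output with $N^{1+\Delta/2}$ is therefore a $c$-test. Apply Proposition III.1. ∎

### F. Proof of Theorem III.5

Take $h=N^y$ with $0<y<1-\bar\beta/2$, and $y$ close to the upper end. Let $\mu_i$ be the eigenvalues of $K$. By the Woodbury identity, $K'$ is the Gram matrix of the vectors $\sqrt h\,(NC_m+hI)^{-1/2}x_i$, which have norm at most $1$.

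Lemma A.2 with $\tau=h/N$ and $\xi=1/4$ shows that $K'$ lies between constant multiples of $hK(K+hI)^{-1}$. Its eigenvalues are thus $\Theta(\min\{\mu_i,h\})$. The same lemma shows that $\sum_{\hat\mu_i>h}\hat\mu_i^\alpha$ is $O(\operatorname{tr}K^\alpha)$ and $\Omega(\sum_{\mu_i>2h}\mu_i^\alpha)$. Lemma A.4 with $\nu_0=h/N$ implements Step 3. The total cost is $\tilde O(N^2/h^2)$.

Since $\alpha=(1-\theta)k+\theta(k+1)$, Hölder's inequality shows that the output is $\Omega(\operatorname{tr}K^\alpha)$. Conversely, suppose $\operatorname{tr}K^\alpha\le N^{1+c}$. Then $\operatorname{tr}K'^{\,k}=O(N^{1+c})$ and $\operatorname{tr}K'^{\,k+1}=O(N^{1+c}h^{1-\theta})$. So the output is at most
$$O(N^c)\,(N+h^k)^{1-\theta}(Nh^{1-\theta}+h^{k+1})^\theta=O(N^c)\big(Nh^{\theta(1-\theta)}+N^{1-\theta}h^{(k+1)\theta}+h^\alpha\big).$$
Note that $1-\rho(1-1/\alpha)=(1+\gamma)/\alpha$. By the choice of $y$, each term in the last bracket has exponent strictly below $1+\gamma$. For small $c$ we obtain a $c$-test, and Proposition III.1 applies.

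If $k\gamma\ge\theta$, both $\gamma/\theta$ and $(\gamma+\theta)/((k+1)\theta)$ are at least $(1+\gamma)/\alpha$, so $\bar\beta=\beta$. In general $(\gamma+\theta)/((k+1)\theta)\ge(1+\gamma)/(2\alpha)$, which gives $2-\bar\beta\ge(2-\beta)/2$. ∎

### G. Proof of Theorem IV.1

The all-ones kernel has entropy zero. Making one random sample orthogonal to the others gives positive entropy, and changes any fixed entry with probability at most $2/n$. A union bound along the queries made on the all-ones kernel gives $\Omega(n)$.

For the second bound, compare $K=I$ with the identity containing a random all-ones principal block of size $\lceil pn\rceil$, where $p=2n^{-\rho(1-1/\alpha)}$. The first has entropy $\log n$. The second has entropy at most $\frac\alpha{\alpha-1}\log\frac1p<\rho\log n$, so they have no common $\epsilon$-estimate. Any fixed entry changes with probability $O(p^2)$, and the same union bound applies. ∎

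### H. Proof of Theorem IV.2

We first bound polynomials in adaptively read variables. The dyadic splitting of time is suggested by [21], [22].

**Lemma A.5.** *Let $y$ be uniform on $\{\pm1\}^N$. A deterministic algorithm adaptively reads a set $E$ of $Q=2^d\ge2$ distinct coordinates. Let $1\le j\le Q$, and let $\mathcal H$ be a family of $j$-sets such that every $Q$-set contains at most $M$ members. For complex coefficients $|c_H|\le1$,*
$$\Big\|\sum_{H\in\mathcal H,\ H\subseteq E}c_H\prod_{e\in H}y_e\Big\|_{L^2}\le\sqrt M\,(C_0\log^2N)^j,$$
*where $C_0$ is an absolute constant.*

*Proof.* Separate real and imaginary parts. By convexity, assume $c_H=\pm1$ on $\mathcal H$, and put $c_H=0$ elsewhere. Let $e(s)$ and $y(s)$ be the coordinate read at time $s$ and its value.

For times $s<s'$, let $I(s,s')$ be the left half of the smallest dyadic interval containing both. The *shape* of $s_1<\dots<s_j$ is the list of lengths of the intervals $I(s_i,s_{i+1})$. There are at most $d^{j-1}$ shapes. It suffices to bound the contribution of one shape by $\sqrt M\,O(\log N)^j$.

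A *tail* is a list $\pi=((s_{i+1},e_{i+1}),\dots,(s_j,e_j))$, with times that agree with the shape and with arbitrary coordinate names. It is *full* if $i=0$. For other tails, let $I_\pi$ be the set of times $s_i$ that may be prefixed. This set is a dyadic interval or is empty, and it is $[Q]$ for the empty tail.

For a full tail put $F_\pi=c_{\{e_1,\dots,e_j\}}$. Otherwise define
$$F_\pi=\sum_{s\in I_\pi}y(s)F_{(s,e(s))\pi},\qquad V_\pi=\sum_{s\in I_\pi}F_{(s,e(s))\pi}^2,\qquad\chi_\pi=F_\pi^2/V_\pi,$$
with $0/0=0$. The contribution of the shape is $F_\emptyset$.

Let $X$ be the maximum, over all full tails, of the sum of $\chi_\pi$ over their $j$ proper suffixes. Expand $F_\pi^2=\chi_\pi V_\pi$ recursively. This writes $F_\emptyset^2$ as a sum of at most $M$ products, each of $j$ factors $\chi_\pi$. By the AM–GM inequality,
$$F_\emptyset^2\le M(X/j)^j.\tag7$$

For fixed $\pi$, the coefficient $F_{(s,e(s))\pi}$ is determined before time $s$. Hence, for each real $a$, the variable $\exp(aF_\pi-a^2V_\pi/2)$ has conditional mean at most $1$ given the answers before $I_\pi$. The coefficients are integers, so $F_\pi\ne0$ implies $Q^{-2j}\le|F_\pi|/V_\pi\le1$. Let $\Lambda=\{0\}\cup\{\pm2^{-b}:0\le b\le2jd\}$. Choosing $a\in\Lambda$ between $F_\pi/(2V_\pi)$ and $F_\pi/V_\pi$ shows that
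$$e^{3\chi_\pi/8}\le\sum_{a\in\Lambda}e^{aF_\pi-a^2V_\pi/2}.$$
So the conditional mean of $e^{3\chi_\pi/8}$ is at most $|\Lambda|=N^{O(1)}$.

Now fix a full tail. The intervals of its proper suffixes are distinct, since $I(s_i,s_{i+1})$ contains $s_i$ but not $s_{i+1}$. Those of equal length are therefore disjoint, and each $\chi_\pi$ is determined by the end of $I_\pi$. Condition successively within each of the $d+1$ lengths, and use Hölder's inequality across lengths. This gives
$$\mathbb E\exp\Big(\frac{3\sum_\pi\chi_\pi}{8(d+1)}\Big)\le|\Lambda|^j.$$
There are at most $(QN)^j$ full tails. Thus $Y=3X/(8d+8)$ satisfies $\mathbb Ee^Y\le e^b$ with $b=O(j\log N)$. Then $\mathbb E(Y-b)_+^j\le j!$, so $\|X\|_{L^j}=O(j\log^2N)$. Substitute in (7). ∎

From now on, $W$ is symmetric with zero diagonal and independent standard Gaussian entries above it. A *spike of weight $t$* is $tgg^\top$, with $g$ uniform on $\{\pm1\}^n$ and independent of everything else. Algorithms read at most $Q\le\binom n2$ off-diagonal entries, where $Q$ is a power of two, and then accept or reject.

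**Lemma A.6.** *Let $B$ be a random symmetric matrix independent of $W,g$. Let $\varphi(t)$ be an algorithm's acceptance probability on $B+\sigma W+tgg^\top$, and put $t_0=\sigma Q^{-1/4}/\log^4n$. For each fixed $r$ and all $|t|\le t_0/2$, we have $|\varphi^{(r)}(t)|=O(t_0^{-r})$, uniformly in $B$ and the algorithm.*

*Proof.* By conditioning, scaling and padding, assume that $B=0$, $\sigma=1$, and the algorithm is deterministic and reads exactly $Q$ entries $y_e$, $e\in E$. Regard $E$ as a graph, and write $g_e=g_ig_j$ for $e=\{i,j\}$. The likelihood ratio of the transcript with respect to $t=0$ is
$$\mathcal L_t=\mathbb E_g\prod_{e\in E}e^{ty_eg_e-t^2/2}=\prod_{e\in E}\big(e^{-t^2/2}\cosh ty_e\big)\cdot\sum_{H\subseteq E\text{ even}}\ \prod_{e\in H}\tanh ty_e,$$
where "even" means that all degrees are even.

Let $\mathcal G$ be the event that every entry read has modulus at most $\log n$, and take complex $|t|\le t_0$. Under the null law, the answers in time order are independent standard Gaussians. So the first factor has squared $L^2$ norm $(\cosh|t|^2)^Q\le e^{Q|t|^4/2}=O(1)$.

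A graph with $Q$ edges has at most $(2Q)^{\ell/2}$ closed walks of length $\ell\ge2$. An even graph is an edge-disjoint union of cycles. Summing over compositions of $j$, we find at most $(8Q)^{j/2}$ even subgraphs with $j$ edges.

Condition on the moduli of all entries, and apply Lemma A.5 to their signs, omitting every $H$ that contains a modulus above $\log n$. The second factor, restricted to $\mathcal G$, then has $L^2$ norm at most
$$1+\sum_{j\ge1}(2|t|\log n)^j\,(8Q)^{j/4}\,O(\log^2n)^j=O(1).$$
By Cauchy–Schwarz, the entire function $\mathbb E_0[\mathbf 1_{\rm accept}\mathbf 1_{\mathcal G}\mathcal L_t]$ is $O(1)$ on $|t|\le t_0$. Cauchy's estimate bounds its derivatives as required.

It remains to treat $\mathcal G^c$. For real $t$ and fixed $g$, differentiating the likelihood $r$ times multiplies it by $Q^{r/2}$ times the $r$th Hermite polynomial of $Q^{-1/2}\sum_{e\in E}(y_eg_e-t)$. This variable is standard Gaussian under the spiked law. So $\mathcal G^c$ contributes at most $(r!\,Q^r\Pr_t[\mathcal G^c])^{1/2}$ to $\varphi^{(r)}(t)$. This is $o(1)$, since $\Pr_t[\mathcal G^c]=e^{-\Omega(\log^2n)}$. ∎

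For a finitely supported measure $\nu$ on $(0,\infty)$, let $\mathcal M(\sigma,\nu)$ be $\sigma W$ plus, independently for each $t$, a Poisson number of spikes of weight $t$ with mean $\nu(\{t\})$. Write $\mathcal M\approx\mathcal M'$ if acceptance probabilities differ by $O(1/n)$, uniformly over algorithms. Fix a small $c>0$, and put
$$L=\lceil3/c\rceil,\qquad s(\sigma)=\sigma Q^{-1/4}n^{-c}.$$

**Lemma A.7.** *Let $0<\sigma\le\sigma'$, and let $\nu,\nu'$ have mass at most $n^2$ and support in $(0,s(\sigma)]$. Suppose*
$$\sigma^2+\int t^2d\nu=\sigma'^2+\int t^2d\nu',\qquad\int t^rd\nu=\int t^rd\nu'\quad(3\le r\le L).$$
*Then $\mathcal M(\sigma,\nu+\omega)\approx\mathcal M(\sigma',\nu'+\omega)$ for every finitely supported measure $\omega$.*

*Proof.* Interpolate the Gaussian variance and the intensity linearly, with parameter $u\in[0,1]$. Let $\varphi_u(t)$ be the acceptance probability after adding one further spike of weight $t$.

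The variables $g_e$ are centered and orthonormal. Hence $\varphi_u'(0)=0$, and by the heat equation $\varphi_u''(0)/2$ is the derivative of the acceptance probability with respect to the Gaussian variance. Differentiating the Poisson probabilities as well,
$$\frac d{du}\varphi_u(0)=\frac{\sigma'^2-\sigma^2}2\varphi_u''(0)+\int\big(\varphi_u(t)-\varphi_u(0)\big)\,d(\nu'-\nu)(t).$$
All Taylor terms through degree $L$ cancel. By Lemma A.6, the remainder is $O(n^2(n^{-c}\log^4n)^{L+1})=O(1/n)$. ∎

We match moments by interpolation. Take distinct nodes $t_1,\dots,t_{L-1}>0$ with Lagrange basis $\ell_b$, and numbers $x\ge0$, $v>0$. Define positive and negative parts $\nu^\pm$ by
$$\nu^+-\nu^-=\sum_b\frac{v\,\ell_b(x)}{t_b^2}\,\delta_{t_b},\qquad\text{so that}\qquad\int t^rd(\nu^+-\nu^-)=vx^{r-2}\quad(2\le r\le L).\tag8$$

We turn $\mathcal M(\sigma,\nu)$ into a kernel by resetting its diagonal to $1$:
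$$K=\sum_at_ag_ag_a^\top+\Big[\sigma W+\Big(1-\sum_at_a\Big)I\Big].\tag9$$
We use the standard facts that whp $\|W\|\le3\sqrt n$, and that a random $n\times r$ sign matrix with $r\le n$ has norm $O(\sqrt n)$. Thus, whp, a sum $Y$ of at most $r\le n$ spikes with weights in $(0,s]$ satisfies
$$\|Y\|_\alpha^\alpha=O(r(ns)^\alpha).\tag{10}$$

By Theorem IV.1, only the two constructions below are needed. Assume that $\zeta$ is small and that $c$ is much smaller than $\zeta$, and take $Q=\Theta(n^{\beta-\zeta})$. Each construction gives two laws that $Q$ queries distinguish with advantage $o(1)$. Whp both laws produce valid kernels, and a fixed threshold separates their $\epsilon$-estimates. This rules out success probability $2/3$.

**Construction for $\alpha<2$ and $\beta>1$.** Put $m=\sqrt Q$. Let $D=n^{\rho-c}$ if $\alpha\ge1$, and $D=n^{1-c}$ if $\alpha<1$. In the first case $\beta/2\le\rho$, so in both cases $m/D=O(n^{c-\zeta/2})$. Put
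$$x=\frac{1-1/\log n}D,\qquad\sigma_j=2^{-j}D^{-1/2},\qquad J=\lceil\log_2n\rceil .$$
Then $x\le s(\sigma_0)$.

For $0\le j\le J$, define $\nu_j^\pm$ by (8) with nodes $t_b=b\,s(\sigma_j)/L$. For $j=0$, use the point $x$ and $v=Dx^2$. For $j\ge1$, use the point $0$ and $v=3\sigma_j^2$. All these measures have mass $O(mn^{2c})$. Lemma A.7 gives, for every $\omega$,
$$\mathcal M(\sigma_j,\nu_j^++\omega)\approx\mathcal M(\sigma_{j-1},\nu_j^-+\omega)\qquad(j\ge1),$$
$$\mathcal M(\sigma_0,\nu_0^++\omega)\approx\mathcal M(\sigma_0,\nu_0^-+D\delta_x+\omega).$$
The first relation says that a low-rank PSD matrix can imitate a doubling of the noise. Apply it for $j=J,\dots,1$, then apply the second relation, and then reverse the first $J$ steps. With $\omega_*=\sum_{j\ge1}\nu_j^+$, we find that
$$\mathcal M_{\rm high}=\mathcal M(\sigma_J,\omega_*+\nu_0^+),\qquad\mathcal M_{\rm low}=\mathcal M(\sigma_J,\omega_*+\nu_0^-+D\delta_x)$$
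are distinguished with advantage $O(\log n/n)$.

The following statements hold whp. The spikes from $\omega_*$ and $\nu_0^\pm$ number $O(mn^{2c}\log n)=o(D)$. Their total weight is $O(\sqrt{m/D}\,n^c\log n)=o(1/\log n)$. The spikes from $D\delta_x$ have total weight $1-(1+o(1))/\log n$. Also $\|\sigma_JW\|=O(n^{-1/2})$. So the bracket in (9) is PSD under both laws.

Under the low law, $A$ is a PSD matrix of rank at most $2D$ plus a PSD matrix of norm $O(1/(n\log n))$. All eigenvalues after the first $2D$ are therefore $O(1/(n\log n))$. For $\alpha\ge1$ this gives $S_\alpha\le S_1\le(\rho-c)\log n+O(1)$. For $\alpha<1$ it gives $\operatorname{tr}A^\alpha=o(n^{1-\alpha})$.

Under the high law, $A\succeq(1-o(1))I/n$. Hence $S_1=(1-o(1))\log n$, and $\operatorname{tr}A^\alpha\ge(1-o(1))n^{1-\alpha}$ for $\alpha<1$. For $1<\alpha<2$, the bound (10) on the sum of the spikes is
$$n^{\alpha+O(c)}m^{1-\alpha/2}D^{-\alpha/2}=n^{1-\zeta(2-\alpha)/4+O(c)}\le n .$$
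So $\operatorname{tr}K^\alpha=O(n)$ and $S_\alpha=\log n-O(1)$. This proves the theorem for $1\le\alpha<2$.

For $\alpha<1$, pass to $A'=(1-\delta)\mathbf 1\mathbf 1^\top/n+\delta A$ with $\delta=n^{-1/\alpha}$. One entry of $A$ gives one entry of $A'$. The top eigenvalue of $A'$ lies in $[1-\delta,1]$, and $\delta\lambda_i(A)\le\lambda_i(A')\le\delta\lambda_{i-1}(A)$ for $i\ge2$. Therefore
$$\frac{\operatorname{tr}A^\alpha-2}n\le\operatorname{tr}A'^{\,\alpha}-1\le\frac{\operatorname{tr}A^\alpha}n.$$
So $S_\alpha(A')$ is $o(n^{-\alpha})$ under the low law and $\Omega(n^{-\alpha})$ under the high law, as required.

**Construction for non-integer $\alpha>2$ and $\beta=2-4\gamma/(\theta(1-\theta))$.** Put $z=\gamma/(\theta(1-\theta))$ and
$$\sigma=\frac1{10\sqrt n},\qquad\tau=n\,s(\sigma)=\Theta(n^{z+\zeta/4-c}),\qquad\lambda=\tau^{1-\theta},\qquad D=n^{1-c}\lambda^{-k}.$$
The inequality $\beta\ge2\rho(1-1/\alpha)$ gives $2\alpha z\le1+\gamma\le1+z/4$. Hence $kz\le8/15$, and $D\to\infty$ for small $\zeta$.

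Apply (8) with $x=\lambda/n$ and $v=Dx^2$. Use the $k-1$ small nodes $1/n,\dots,(k-1)/n$, and $L-k$ equally spaced large nodes spanning $[\tau/(2n),\tau/n]$.

- At a small node, $\ell_b(x)=O(\lambda^{k-2})$, so the mass is $O(D\lambda^k)=O(n^{1-c})$.
- At a large node, $\ell_b(x)=O((\lambda/\tau)^{k-1})$, so the mass is $O(D(\lambda/\tau)^{k+1})=O(n^{1-c}\tau^{-\alpha})$.

Lemma A.7 gives $\mathcal M(\sigma,\nu^+)\approx\mathcal M(\sigma,\nu^-+D\delta_x)$. Under both laws, whp the total spike weight is $o(1)$ and $\|\sigma W\|\le0.3$. So the bracket in (9) is PSD and has norm $O(1)$.

Under the first law there are whp at most $n$ small spikes and at most $n\tau^{-\alpha}$ large spikes. By (10), $\operatorname{tr}K^\alpha=O(n)$, so $S_\alpha=\log n-O(1)$.

Under the second law, $K$ whp dominates a PSD matrix of rank at most $(1+o(1))D$ and trace $(1+o(1))D\lambda$. By convexity,
$$\operatorname{tr}K^\alpha\ge(1-o(1))D\lambda^\alpha=\Omega\big(n^{1-c}\tau^{\theta(1-\theta)}\big).$$
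For $c$ small relative to $\zeta$, this exceeds $n^{1+\gamma+c}$. Hence $S_\alpha\le(\rho-c/(\alpha-1))\log n$, which separates the two laws. ∎
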